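# A Direct Proof of the Second Welfare Theorem for Nonconvex Economies with Asplund Commodity Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short self-contained proof of the generalized second welfare theorem of Malcolm and Mordukhovich for nonconvex economies with Asplund commodity spaces. The approximate form is proved under their net demand qualification conditions, and the exact form when, in addition, one of the sets is sequentially normally compact. The qualification conditions must refer to the same consumption sets and the same neighborhood as the optimality; two examples show that the theorem is false otherwise. The proof starts from the definition of an Asplund space and uses the theorems of Hahn–Banach, Baire and Ekeland. It needs no extremal principle, sum rule, renorming or separable reduction.

**Key words:** Pareto optimality, Second welfare theorem, Asplund spaces, Fréchet normals, Baire category

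## 1. Introduction

The purpose of this paper is to simplify the proof of the main result of Malcolm and Mordukhovich (2001), cited below as MM. That result attaches a common nonzero marginal price to a Pareto optimal allocation of a nonconvex economy whose commodity space is Asplund. It assumes a net demand qualification condition and has an approximate form (MM, Theorem 4.1) and, under a normal compactness assumption, an exact form (MM, Theorem 4.4).

For convex economies, Arrow (1951) and Debreu (1951) obtained such prices by separation. Guesnerie (1975) treated nonconvex economies by separating convex tangent approximations, and Khan (1999) obtained sharper prices in finite dimensions from Mordukhovich's normal cone. In Banach spaces, Jofré (2000) used the nonconvex separation property of Borwein and Jofré (1998). His axioms exclude the Fréchet subdifferential, so his theorem does not contain that of MM.

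The argument of MM is a reduction to the *extremal principle* of Kruger and Mordukhovich (1980), in the Asplund space version of Mordukhovich and Shao (1996). The later treatments of Mordukhovich (2006, Chapter 8) and Habte and Mordukhovich (2011) use the same tool, and this tool carries the difficulty. Its standard proof, still followed by Cuong and Kruger (2024), rests on the fuzzy sum rule of Fabian (1989). That rule has three ingredients:

- a Fréchet smooth renorming of spaces with separable dual;
- the smooth variational principle of Borwein and Preiss (1987);
- a separable reduction of Fréchet subdifferentiability, going back to Fabian and Zhivkov (1985).

Mordukhovich (2006, Chapter 2) proves the extremal principle without the sum rule, but again by renorming and separable reduction. The most streamlined reduction I know, that of Cúth and Fabian (2016), requires a structure theorem for Asplund spaces and the machinery of rich families.

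The proof below replaces all of this with one elementary lemma and one category argument. The idea is that a perturbation has to be smooth only at the point where the minimum is attained. We show that a Lipschitz convex function on an Asplund space can be changed slightly, keeping it convex, so that it attains its minimum over a given closed bounded set at a point of Fréchet differentiability. The components of the derivative are then Fréchet normals, and one of them gives the price.

Several ingredients are borrowed. The category scheme is that of Deville, Godefroy and Zizler (1993), whose density step needs a smooth bump function. Approximate derivatives of a value function were used to study perturbed problems by Ekeland and Lebourg (1976). Lemma 3.3 is a weak form of the $\varepsilon$-differentiability lemma of Fabian and Preiss (1991); see also Fabian, Loewen and Wang (2006). The initial use of Ekeland's principle in Theorem 3.5 is the usual one. What I believe to be new is the density step in Theorem 3.4, where an infimal convolution takes the place of the bump function, and the resulting proof without separable reduction.

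Section 2 describes the model and explains how the qualification conditions of MM have to be read. Section 3 contains the analytic argument, and Section 4 derives both forms of the welfare theorem. All spaces are real, $B$ and $B^*$ are the closed unit balls of the space at hand and of its dual, and $\inf\emptyset=+\infty$.

## 2. The Economic Model and Qualification Conditions

Let $E$ be a Banach space of commodities. The economy $\mathcal E$ has consumption sets $C_1,\dots,C_n\subset E$, production sets $S_1,\dots,S_m\subset E$, and a net demand constraint set $W\subset E$. At a consumption plan $x$, consumer $i$ prefers to $x_i$ the elements of a set $P_i(x)\subset C_i\setminus\{x_i\}$. A pair $(x,y)\in\prod_iC_i\times\prod_jS_j$ is a *feasible allocation* if $\sum_ix_i-\sum_jy_j\in W$.

Fix a feasible allocation $(\bar x,\bar y)$ with $\bar x_i\in\operatorname{cl}P_i(\bar x)$ for all $i$, and write
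$$P_i:=P_i(\bar x),\qquad \bar w:=\sum_i\bar x_i-\sum_j\bar y_j .$$
Let $O\subset E^{n+m}$ be a neighborhood of $(\bar x,\bar y)$. The choice $O=E^{n+m}$ corresponds to global optimality.

**DEFINITION 2.1.** The allocation $(\bar x,\bar y)$ is *weak Pareto optimal in* $O$ if no feasible $(x,y)\in O$ has $x_i\in P_i$ for all $i$. It is *Pareto optimal in* $O$ if no feasible $(x,y)\in O$ has $x_i\in\operatorname{cl}P_i$ for all $i$ and $x_i\in P_i$ for some $i$.

For $\rho>0$ put
$$\Delta_\rho:=\sum_i\big[\operatorname{cl}P_i\cap(\bar x_i+\rho B)\big]-\sum_j\big[\operatorname{cl}S_j\cap(\bar y_j+\rho B)\big]-\big[\operatorname{cl}W\cap(\bar w+\rho B)\big].$$

**DEFINITION 2.2.** The *net demand weak qualification* (NDWQ) condition holds in $O$ if there are $\rho>0$ and $e_k\to0$ such that, for all large $k$,
$$\Delta_\rho+e_k\subset\sum_iP_i-\sum_jS_j-W. \tag{2.1}$$
The *net demand qualification* (NDQ) condition holds in $O$ if there are $\rho>0$, $e_k\to0$ and an index $i_0$ such that, for all large $k$,
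$$\Delta_\rho+e_k\subset P_{i_0}+\sum_{i\ne i_0}\operatorname{cl}P_i-\sum_jS_j-W. \tag{2.2}$$
On both right-hand sides, the elements $\sum_ix_i-\sum_jy_j-w$ are formed only from plans $(x,y)\in O$ with $x_i\in C_i$ for all $i$.

The last sentence is not printed in MM. For global optima it changes nothing in (2.1), and nothing in (2.2) when the consumption sets are closed. The proof in MM relies on it, since it infers a contradiction with optimality from the presence of the origin in the right-hand side. That inference is the next proposition, which is the only use of optimality and qualification either there or here.

**PROPOSITION 2.3.** *Suppose that $(\bar x,\bar y)$ is Pareto (resp. weak Pareto) optimal in $O$ and that the NDQ (resp. NDWQ) condition holds in $O$. Then*
$$0\notin\operatorname{int}\Delta_\rho\quad\text{for some }\rho>0. \tag{2.3}$$

*Proof.* If $-e_k\in\Delta_\rho$ for a large $k$, then the right-hand side of (2.2) (resp. (2.1)) contains the origin. This gives a feasible allocation in $O$ of the kind excluded by Definition 2.1. Hence $-e_k\notin\Delta_\rho$ for all large $k$, while $-e_k\to0$. □

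Neither restriction in Definition 2.2 can be dropped.

**EXAMPLE 2.4.** Let $E=\mathbb R$, $m=1$, $W=\{0\}$, $P_i(x)=C_i\setminus\{x_i\}$ and $(\bar x,\bar y)=0$.

(a) Take $n=1$, $C_1=\mathbb R$ and $S_1=\{0,1\}$. The feasible allocations are $(0,0)$ and $(1,1)$, so the first is locally optimal in both senses. Without the restriction to $O$, the right-hand sides of (2.1) and (2.2) equal $\mathbb R$.

(b) Take $n=2$, $C_1=\mathbb Q$, $C_2=\{0\}\cup(\mathbb R\setminus\mathbb Q)$ and $S_1=\{0\}$. The origin is the only feasible allocation, so it is globally Pareto optimal. Without the restriction $x_i\in C_i$, the right-hand side of (2.2) equals $\mathbb R$.

In both cases the unrestricted condition holds, but $\operatorname{cl}P_1=\mathbb R$ has no nonzero normals. The conclusions of both welfare theorems therefore fail.

## 3. Normal Cones and Convex Perturbations

We use the normal constructions of MM.

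**DEFINITION 3.1.** For $x\in\Omega\subset E$ and $\varepsilon\ge0$, let
$$\hat N_\varepsilon(x;\Omega):=\Big\{x^*\in E^*\ \Big|\ \limsup_{\Omega\ni u\to x}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le\varepsilon\Big\}.$$
The *Fréchet normal cone* is $\hat N(x;\Omega):=\hat N_0(x;\Omega)$. The *basic normal cone* $N(x;\Omega)$ consists of the weak-star limits of sequences $x_k^*\in\hat N_{\varepsilon_k}(x_k;\Omega)$ with $\Omega\ni x_k\to x$ and $\varepsilon_k\to0$. The set $\Omega$ is *sequentially normally compact* (SNC) at $x$ if $\|x_k^*\|\to0$ whenever $x_k^*\in\hat N(x_k;\Omega)$, $\Omega\ni x_k\to x$ and $x_k^*\to0$ weak-star.

For the rest of this section, $E$ is an *Asplund space*: every continuous convex function on $E$ is Fréchet differentiable at a dense set of points. We put $X:=E^\nu$, where $\nu\ge1$, with the norm $\|x\|=\sum_i\|x_i\|$.

Besides Baire's theorem, we use the principle of Ekeland (1974) in the following form. *If $f\ge0$ is continuous on a nonempty closed set $A\subset X$, $\mu>0$, and $f(x_0)\le\mu^2$ for some $x_0\in A$, then there is $a\in A$ with $f(a)\le\mu^2$, $\|a-x_0\|\le\mu$ and $f(a)\le f(y)+\mu\|y-a\|$ for all $y\in A$.*

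For a Lipschitz convex function $g$, let
$$\omega(g,x,s):=\sup_{\|h\|\le s}\,[g(x+h)+g(x-h)-2g(x)].$$
By convexity, $\omega(g,x,s)/s$ is nondecreasing in $s$. A subgradient $x^*$ of $g$ at $x$, which exists by the Hahn–Banach theorem, satisfies $0\le g(x+h)-g(x)-\langle x^*,h\rangle\le\omega(g,x,\|h\|)$. This gives the familiar criterion (Phelps, 1993):
$$g\text{ is Fréchet differentiable at }x\iff\inf_{s>0}\frac{\omega(g,x,s)}{s}=0. \tag{3.1}$$

The next two facts are classical (Namioka and Phelps, 1975; Hagler and Sullivan, 1980), and MM use them as well. Proofs are included to show that they conceal no separable reduction.

**PROPOSITION 3.2.** (i) *Every Lipschitz convex function on $X$ has a point of Fréchet differentiability.*

(ii) *Every bounded sequence in $E^*$ has a weak-star convergent subsequence.*

*Proof.* (i) Define $\omega_i$ like $\omega$, with $h$ restricted to the $i$th factor. For each $i\le\nu$ and $k\in\mathbb N$, consider the set of $x$ such that $\omega_i(g,x,s)<s/k$ for some $s>0$. It is open because $g$ is Lipschitz, and dense because $E$ is Asplund. At a point $x$ common to all these sets, convexity gives $\omega(g,x,s)\le\nu^{-1}\sum_i\omega_i(g,x,\nu s)=o(s)$, and (3.1) applies.

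(ii) For a bounded sequence $p_k^*$, the function $q(v):=\limsup_k\langle p_k^*,v\rangle$ is Lipschitz and convex. Let it have the derivative $p^*$ at $v$, and pass to a subsequence along which $\langle p_k^*,v\rangle\to q(v)$. Along this subsequence,
$$\limsup_k\langle p_k^*,h\rangle\le\frac{q(v+th)-q(v)}{t}\to\langle p^*,h\rangle\quad\text{as }t\downarrow0 .$$
Using both $h$ and $-h$, we get $p_k^*\to p^*$ weak-star. □

The first step of the proof says that a Lipschitz function has an approximate affine minorant on some small ball.

**LEMMA 3.3.** *Let $\varphi:X\to\mathbb R$ be $L$-Lipschitz and let $\eta>0$. There are $z\in X$, $r>0$ and $x^*\in LB^*$ such that $\|z\|+r<\eta$ and*
$$\varphi(z+h)\ge\varphi(z)+\langle x^*,h\rangle-\eta r\quad\text{for all }\|h\|\le r. \tag{3.2}$$

*Proof.* Define
$$q(v):=\sup\Big\{\frac{\varphi(z+tv)-\varphi(z)}{t}\ \Big|\ t>0,\ \|z\|<\eta,\ \|z+tv\|<\eta\Big\}.$$
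This function is positively homogeneous, and $|q(v)|\le L\|v\|$. If a segment $[z,z+tv]$ is cut into equal pieces, one piece has a difference quotient at least as large as that of the whole segment. So, for any fixed $R\ge\|v\|$, the supremum is unchanged when it is taken only over pairs with $\|z\|+tR<\eta$. Taking $v=v_1+v_2$ and $R=\|v_1\|+\|v_2\|$, and inserting the point $z+tv_1$, we get $q(v_1+v_2)\le q(v_1)+q(v_2)$. Thus $q$ is convex and $L$-Lipschitz.

By Proposition 3.2(i), $q$ has a Fréchet derivative $x^*\in LB^*$ at some $v$. Choose $s\in(0,1]$ such that
$$q(v-u)\le q(v)-\langle x^*,u\rangle+\eta s/2\quad\text{for }\|u\|\le s.$$
Then choose $z$ and $t>0$ with $\|z\|+t(\|v\|+1)<\eta$ and
$$\varphi(z+tv)-\varphi(z)\ge t\,[q(v)-\eta s/2].$$
For $\|u\|\le s$, both $z+tu$ and $z+tv$ have norm less than $\eta$. Hence
$$\varphi(z+tu)\ge\varphi(z+tv)-t\,q(v-u)\ge\varphi(z)+\langle x^*,tu\rangle-\eta ts .$$
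This is (3.2) with $r:=ts$. □

The second step is the central one.

**THEOREM 3.4.** *Let $A\subset X$ be nonempty, closed and bounded, let $g_0:X\to\mathbb R$ be Lipschitz and convex, and let $\delta>0$. There is a Lipschitz convex function $g$, with $|g-g_0|\le\delta(1+\|\cdot\|)$ on $X$, that attains its minimum over $A$ at a point where it is Fréchet differentiable.*

*Proof.* Let $\mathcal G$ be the set of convex functions $g:X\to\mathbb R$ with
$$\|g\|_{\mathcal G}:=\sup_{y\in X}\frac{|g(y)|}{1+\|y\|}<\infty .$$
These are exactly the Lipschitz convex functions, since
$$g(y+h)-g(y)\le\limsup_{t\to\infty}\frac{g(y+th)-g(y)}{t}\le\|g\|_{\mathcal G}\|h\|.$$
With the distance $\|g-g'\|_{\mathcal G}$ the set $\mathcal G$ is complete, and convergence in it implies uniform convergence on bounded sets.

Let $\mathcal G_k$ consist of those $g\in\mathcal G$ for which there are $a\in A$, $r\in(0,1/k)$ and $x^*\in X^*$ such that
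$$\inf\{g(y)\mid y\in A,\ \|y-a\|>r/2\}>g(a), \tag{3.3}$$
$$\sup_{\|u\|\le r}\,[g(a+u)-g(a)-\langle x^*,u\rangle]<r/k. \tag{3.4}$$
Both inequalities are strict and involve only bounded sets, so $\mathcal G_k$ is open.

*The set $\mathcal G_k$ is dense.* Let $g\in\mathcal G$ be $L$-Lipschitz and let $0<\eta<1/(7k)$. Apply Lemma 3.3 to the $L$-Lipschitz value function
$$\varphi(z):=\inf_{y\in A}g(y+z)$$
to obtain $z$, $r$ and $x^*$. Choose $a\in A$ with $g(a+z)\le\varphi(z)+\eta r$, and put
$$\tilde g(y):=\inf_{\|h\|\le r}\,[g(y+z+h)-\langle x^*,h\rangle].$$
Then $|\tilde g-g|\le2L\eta$ on $X$, and $\tilde g$ is convex, being a partial infimum of a jointly convex function. Moreover,
$$\tilde g(a+u)-\langle x^*,u\rangle\ \le\ g(a+z)\ \le\ \tilde g(y)+2\eta r\qquad(\|u\|\le r,\ y\in A). \tag{3.5}$$
The first inequality follows by taking $h=-u$. The second holds because (3.2) gives $\tilde g(y)\ge\varphi(z)-\eta r$ for $y\in A$.

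Now let $\hat g:=\tilde g+5\eta\|\cdot-a\|$. With $u=0$, (3.5) gives $\hat g(y)\ge\hat g(a)+\eta r/2$ for $y\in A$ with $\|y-a\|>r/2$, so $\hat g$ satisfies (3.3). With $y=a$, it bounds the supremum in (3.4) for $\hat g$ by $7\eta r<r/k$. Hence $\hat g\in\mathcal G_k$. Density follows because
$$\|\hat g-g\|_{\mathcal G}\le2L\eta+5\eta\big(1+\sup\nolimits_{y\in A}\|y\|\big)$$
and $\eta$ can be arbitrarily small.

*Conclusion.* By Baire's theorem there is $g\in\bigcap_k\mathcal G_k$ with $\|g-g_0\|_{\mathcal G}\le\delta$. Fix a minimizing sequence for $g$ on $A$. For each $k$, (3.3) shows that it eventually stays in a ball of diameter less than $1/k$. So it converges to a minimizer $x\in A$.

Fix $k$ and the corresponding $a$, $r$, $x^*$; then $\|x-a\|\le r/2$. The expression $\psi(u)$ in brackets in (3.4) is convex and vanishes at $0$. Thus $\psi(u)\ge-\psi(-u)$, and $|\psi|<r/k$ on $rB$. Since $g$ differs from $\psi(\cdot-a)$ by an affine function, $\omega(g,x,r/2)\le4r/k$. The infimum in (3.1) is therefore at most $8/k$ for every $k$, and $g$ is Fréchet differentiable at $x$. □

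The last step produces a common approximate normal. The statement is a nonconvex separation property of the type studied by Borwein and Jofré (1998), and it is in substance what MM extract from the extremal principle.

**THEOREM 3.5.** *Let $\Omega_1,\dots,\Omega_\nu$ be closed subsets of the Asplund space $E$, each containing the origin. Suppose that $0\notin\operatorname{int}\sum_i(\Omega_i\cap\rho B)$ for some $\rho>0$. Then for every $\varepsilon>0$ there are $x_i\in\Omega_i\cap\varepsilon B$ and $p^*\in E^*$ with $\|p^*\|=1$ such that*
$$p^*\in\hat N(x_i;\Omega_i)+\varepsilon B^*,\qquad i=1,\dots,\nu.$$

*Proof.* Put $\mu:=\min\{1,\rho,\varepsilon\}/10$, $A:=\prod_i(\Omega_i\cap\rho B)$ and $Ty:=\sum_iy_i$ for $y\in X$. Choose $e\notin T(A)$ with $\|e\|\le\mu^2$. Ekeland's principle, applied to the $1$-Lipschitz function $f(y):=\|Ty-e\|$ with $x_0=0$, gives $a\in A$ with $\|a\|\le\mu$ and $0<d:=f(a)\le\mu^2$ such that the convex function $g_0:=f+2\mu\|\cdot-a\|$ satisfies
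$$g_0(y)\ge g_0(a)+\mu\|y-a\|\quad\text{for all }y\in A. \tag{3.6}$$

By Theorem 3.4 there is a convex function $g$, with $|g-g_0|\le\mu d/4$ on the bounded set $A+2B$, that attains its minimum over $A$ at a point $x$ and has a Fréchet derivative $x^*=(x_1^*,\dots,x_\nu^*)$ there. From $g(x)\le g(a)$ and (3.6) we get $\|x-a\|\le d/2$. Hence
$$d/2\le f(x)\le3d/2,\qquad\|x\|\le2\mu<\min\{\rho,\varepsilon\}.$$
In particular, $x_i$ is a local minimizer over $\Omega_i$ of $g$ as a function of its $i$th variable. Therefore $-x_i^*\in\hat N(x_i;\Omega_i)$.

For $\|h\|\le2$, convexity gives
$$\langle x^*,h\rangle\le g(x+h)-g(x)\le f(x+h)-f(x)+2\mu\|h\|+\mu d/2. \tag{3.7}$$
For $i\ne1$, let $h$ have $u\in B$ in the $i$th place, $-u$ in the first, and zeros elsewhere. Then $f(x+h)=f(x)$, so (3.7) yields $\|x_i^*-x_1^*\|\le5\mu$.

Next let $h=(e-Tx,0,\dots,0)$. Then $\|h\|=f(x)\ge d/2$ and $f(x+h)=0$, so (3.7) yields $\|x_1^*\|\ge1-3\mu\ge1/2$.

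Thus $p^*:=-x_1^*/\|x_1^*\|$ lies within $10\mu\le\varepsilon$ of each of the Fréchet normals $-x_i^*/\|x_1^*\|$. □

## 4. Generalized Second Welfare Theorems

We first prove the approximate form, which is Theorem 4.1 of MM.

**THEOREM 4.1.** *Let $E$ be Asplund. Suppose that $(\bar x,\bar y)$ is Pareto (resp. weak Pareto) optimal in $O$ and that the NDQ (resp. NDWQ) condition holds in $O$; more generally, suppose only (2.3). Then for every $\varepsilon>0$ there are $x_i\in\operatorname{cl}P_i$, $y_j\in\operatorname{cl}S_j$, $w\in\operatorname{cl}W$ and $p^*\in E^*$ such that*
$$-p^*\in\hat N(x_i;\operatorname{cl}P_i)+\varepsilon B^*,\quad\|x_i-\bar x_i\|\le\varepsilon/2,\quad i=1,\dots,n, \tag{4.1}$$
$$p^*\in\hat N(y_j;\operatorname{cl}S_j)+\varepsilon B^*,\quad\|y_j-\bar y_j\|\le\varepsilon/2,\quad j=1,\dots,m, \tag{4.2}$$
$$p^*\in\hat N(w;\operatorname{cl}W)+\varepsilon B^*,\quad\|w-\bar w\|\le\varepsilon/2, \tag{4.3}$$
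$$\|p^*\|=c:=\frac1{2\sqrt{n+m+1}}. \tag{4.4}$$

MM require only that $\|p^*\|$ lie between $(1-\varepsilon)c$ and $(1+\varepsilon)c$.

*Proof.* By Proposition 2.3, condition (2.3) holds. Consider the $\nu=n+m+1$ closed sets
$$\bar x_i-\operatorname{cl}P_i,\qquad\operatorname{cl}S_j-\bar y_j,\qquad\operatorname{cl}W-\bar w .$$
Each contains the origin, and the sum of their intersections with $\rho B$ is $-\Delta_\rho$. Apply Theorem 3.5 with $\varepsilon/2$ in place of $\varepsilon$. Translating a set preserves its Fréchet normals, and reflecting it changes their sign. We therefore obtain (4.1)–(4.3) with a functional of norm one. Multiplying it by $c\le1$ preserves these inclusions and gives (4.4). □

The exact form, Theorem 4.4 of MM, follows by the same limiting argument as in that paper.

**THEOREM 4.2.** *Under the assumptions of Theorem 4.1, suppose that one of the sets $\operatorname{cl}P_i$, $\operatorname{cl}S_j$, $\operatorname{cl}W$ is SNC at the corresponding point $\bar x_i$, $\bar y_j$, $\bar w$. Then there is a nonzero $p^*\in E^*$ such that, for all $i$ and $j$,*
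$$-p^*\in N(\bar x_i;\operatorname{cl}P_i),\qquad p^*\in N(\bar y_j;\operatorname{cl}S_j),\qquad p^*\in N(\bar w;\operatorname{cl}W). \tag{4.5}$$

*Proof.* Let $p_k^*$ be given by Theorem 4.1 with $\varepsilon=1/k$. By Proposition 3.2(ii), a subsequence converges weak-star to some $p^*$. Each of the $n+m+1$ sets has Fréchet normals, at points tending to its reference point, that lie within $1/k$ of $p_k^*$ (of $-p_k^*$ for the consumers). Along the subsequence these normals converge weak-star to $p^*$ (resp. $-p^*$), which gives (4.5). Their norms tend to $c>0$, so the SNC property of one set rules out $p^*=0$. □

The same normals give the positivity of prices in Theorem 4.8 of MM. Let $E$ be ordered by a cone $E_+$. If $\Omega-E_+\subset\Omega$, then every Fréchet normal to $\Omega$ at a point $x$ is nonnegative on $E_+$, as the points $x-tv$ with $v\in E_+$ and $t\downarrow0$ show. This property survives weak-star limits. Hence the price constructed in Theorem 4.2 is nonnegative on $E_+$ whenever one of the sets $-\operatorname{cl}P_i$, $\operatorname{cl}S_j$, $\operatorname{cl}W$ is stable under subtraction of $E_+$.
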